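# Structural tests in additive regression: short proofs of level and power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Sperlich and Spokoiny proposed a multiscale Haar test for the linearity of one component of an additive regression function. We give short proofs of their theorems on its level and power, in their setting of a fixed design, Gaussian errors and components well approximated by Haar sums. The level is within $O(n^{-1/2})$ of its nominal value under an identifiability condition. The original proof uses this condition tacitly, and we show that it is necessary. The power theorem is proved for every design, with a stronger conclusion. A further statement on the rate of testing, which the authors quote without proof, is false as formulated. We give a counterexample and prove a corrected version, for regular identifiable designs and smooth alternatives that are not confounded with the other components.

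KEY WORDS: Additive models; Fisher test; Haar basis; Invariance; Total variation.

## 1. INTRODUCTION

An additive model represents a regression function of $d$ variables as
$$F(x)=f_1(x_1)+\dots+f_d(x_d).$$
Its components can be estimated at univariate rates, see Stone (1985), and it is natural to test them one at a time. Härdle, Sperlich and Spokoiny (2001), henceforth HSS, constructed a test of the linearity of $f_1$ which leaves $f_2,\dots,f_d$ unspecified. Their main result has two parts. The test has the prescribed asymptotic level (their Theorem 1), and it detects every alternative that is large enough at some resolution level (their Theorem 2). We use the numbering of the authors' manuscript.

HSS compare each level statistic with an idealized one. This takes an expansion of the variance estimator, a perturbation bound at every level, and a density bound to turn these perturbations into probabilities. They also need a bound on the critical value, for the details of which they refer to Spokoiny (1999). We know of no other proof of the two theorems.

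We compare the distributions of the data instead. The error of the Haar approximation is a vector of length $O(n^{-1/2})$. Removing it from the mean of a Gaussian vector changes the probability of every event by $O(n^{-1/2})$. Once it is removed, the level is exact by invariance, and the power follows from Chebyshev's inequality. The expansion, the perturbation bounds and the density bound are not needed. The bound on the critical value enters only for the power, and we prove it in full.

The tools are classical. Discarding an approximation error through the distance between Gaussian shifts is a standard step in the theory of asymptotic equivalence, see Brown and Low (1996). The closest work on testing is Baraud, Huet and Laurent (2003). They calibrate a family of Fisher tests of an exact linear hypothesis by invariance and bound its power nonasymptotically. We view the HSS procedure in the same way. That step functions suffice for testing against alternatives of any smoothness goes back to Ingster (1987); see also Guerre and Lavergne (2002) and Arias-Castro, Pelletier and Saligrama (2018).

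Section 2 recalls the test. Section 3 states the two theorems and, as an extension, the corrected rate result. Section 4 gives two counterexamples, and Section 5 contains the proofs.

### 1.1 Model and testing problem

The observations are
$$Y_i=F(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
Here $F$ is additive, $d$ is fixed, the points $X_i\in[0,1]^d$ are deterministic and may be repeated, and the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ unknown. The null hypothesis is $f_1(t)=a+bt$, and the nominal level is $\alpha\in(0,1)$.

A function is identified with the vector of its values at the design points. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance in $\mathbb R^n$, and $\|\cdot\|$ for the norm of $L_2[0,1]$. The law of $Y$ is $\mathbf P_F$, and $\mathbf P_0$ refers to $F=0$, $\sigma=1$.

## 2. TESTING PROCEDURE

### 2.1 Level test statistics

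The finest resolution level is $J=\lfloor\log_2(n/(3d))\rfloor$. We assume $J\ge2$ and put $\Lambda=\log J$. The intervals of level $j$ are $[k2^{-j},(k+1)2^{-j})$ for $0\le k<2^j$. The Haar function of an interval is $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

For $0\le j\le J$, let the columns of $\Psi_j$ be the level $j$ Haar functions of $x_1$. Let the columns of $\Psi_{-1}$ be $1,x_1,\dots,x_d$ and the Haar functions of $x_2,\dots,x_d$ of levels $0,\dots,J$. All nonzero columns are scaled to unit length. Put
$$\Psi(j)=(\Psi_{-1},\Psi_0,\dots,\Psi_j),\qquad G_j=\Psi(j)\Psi(j)^\top .$$
Let $L_j$ be the range of $\Psi(j)$ and $P_j$ the orthogonal projector onto it. Thus $L_{-1}\subset L_0\subset\dots\subset L_J$, and $L_{-1}$ is the Haar approximation of the null hypothesis.

The least squares coefficients are $\{\Psi(j)^\top\Psi(j)\}^+\Psi(j)^\top Y=\Psi(j)^\top G_j^+Y$, where $+$ denotes the Moore–Penrose pseudo-inverse. The block belonging to $\Psi_j$ is
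$$\widehat\theta_j=W_j^\top Y,\qquad W_j=G_j^+\Psi_j. \tag{2}$$
Since the fitted vector is the projection onto $L_j$,
$$P_jy-\Psi_jW_j^\top y\in L_{j-1}\qquad\text{for all }y\in\mathbb R^n. \tag{3}$$

Set $V_j=W_j^\top W_j$. Let $R_j$ be the orthogonal projector onto the range of $W_j$, a subspace of $L_j$, and let $N_j$ be its rank. We have $N_j\ge1$ unless all $X_{i,1}$ equal $1$, in which case the test is not defined. With $\nu=n-\dim L_J$, the statistics of HSS are
$$S_j=\widehat\theta_j^\top V_j^+\widehat\theta_j=|R_jY|^2,\qquad \widehat\sigma^2=\frac{|Y-P_JY|^2}{\nu},\qquad T_j=\frac{S_j-N_j\widehat\sigma^2}{\widehat\sigma^2\sqrt{2N_j}}. \tag{4}$$
From $\dim L_J\le d2^{J+1}+1$ and $n\ge3d2^J$ we get $\nu\ge2^J-1$. Hence
$$N_j\le2^J\le2\nu. \tag{5}$$

### 2.2 Critical level of the test

Define $t_{j,\alpha}$, $T^*$ and $\lambda$ by
$$\mathbf P_0(T_j>t_{j,\alpha})=\alpha,\qquad T^*=\max_{0\le j\le J}(T_j-t_{j,\alpha}),\qquad \mathbf P_0(T^*>\lambda)=\alpha .$$
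The test is $\phi^*=\mathbf 1(T^*>\lambda)$.

## 3. MAIN RESULTS

### 3.1 Assumptions

Let $\mathcal L_m$ be the span of $1$, $x_m$ and the Haar functions of $x_m$ up to level $J$. The following is the standing assumption of HSS.

**Condition (D).** $\ \sum_{m=1}^d\operatorname{dist}(f_m,\mathcal L_m)\le C\sigma n^{-1/2}$.

We use it only through its immediate consequences
$$\operatorname{dist}(F-f_1,L_{-1})\le C\sigma n^{-1/2},\qquad \operatorname{dist}(F,L_J)\le C\sigma n^{-1/2}. \tag{6}$$

For the level, the tested coefficients must vanish on noiseless data from $L_{-1}$.

**Condition (I).** $W_j^\top v=0$, or equivalently $R_jv=0$, for all $v\in L_{-1}$ and $0\le j\le J$.

HSS do not list (I) as an assumption, but it is the identity asserted in the last display of the proof of their Lemma 3. It can fail for a rank deficient design, see Section 4.1.

Call the design *identifiable up to level $j$* if the columns of $\Psi_0,\dots,\Psi_j$ are linearly independent modulo $L_{-1}$.

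**Lemma 1.** *If the design is identifiable up to level $j$, then $R_\ell=P_\ell-P_{\ell-1}$ and $N_\ell=2^\ell$ for $0\le\ell\le j$. In particular, (I) holds if the design is identifiable up to level $J$, for instance if $\Psi(J)$ has full column rank.*

### 3.2 Level and power of the test

**Theorem 1.** *In model (1), let (D) and (I) hold and let $f_1$ be linear. Then*
$$\bigl|\mathbf P_F(\phi^*=1)-\alpha\bigr|\le\frac{C}{\sqrt{2\pi n}}.$$
*If (I) fails, the supremum of $\mathbf P_F(\phi^*=1)$ over all $F$ with linear $f_1$ that satisfy (D) with $C=0$ equals $1$.*

This proves Theorem 1 of HSS, with an explicit remainder, on every design for which it can hold.

The size of the alternative at level $j$ is measured, as in HSS, by
$$T_j^*=\frac{(W_j^\top F)^\top V_j^+(W_j^\top F)}{\sigma^2\sqrt{2N_j}}=\frac{|R_jF|^2}{\sigma^2\sqrt{2N_j}}.$$
For $\beta\in(0,1)$, define $t'_{j,\beta}$ by $\mathbf P_0(T_j<-t'_{j,\beta})=\beta$.

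**Theorem 2.** *In model (1), let (D) hold, with an arbitrary design. Suppose that for some $j\le J$, $\beta\in(0,1)$ and $c>0$,*
$$T_j^*>t_{j,\alpha}+\lambda+t'_{j,\beta}+c\sqrt{\log J}. \tag{7}$$
*Then, with $K$ depending only on $\alpha$, $\beta$ and $c$,*
$$\mathbf P_F(\phi^*=0)\le\frac{K}{\sqrt{\log J}}+\frac{C}{\sqrt{2\pi n}}.$$

*Remark 3.1.* The conclusion of HSS is $\mathbf P_F(\phi^*=0)\le\beta+o(1)$, so the term $\beta$ can be dropped. For $n\ge C^4$ our last term is at most $n^{-1/4}$, which gives a remainder free of $C$, as in their statement.

### 3.3 Extension: the rate of testing

Theorems 1 and 2 do not depend on this subsection. Let $M_A$ be the number of $i$ with $X_{i,1}\in A$. For a given level $j$, let $u_*$ and $u^*$ be the minimum and maximum of $2^jM_A/n$ over the intervals $A$ of that level. Suppose that $f_1$ has a square integrable derivative of integer order $s\ge1$, and put
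$$r_s=\|f_1^{(s)}\|,\qquad \rho=\min_{a,b}|f_1-a-bx_1|.$$
Theorem 3 of HSS asserts that, under (D), the power tends to one if for some $j\le J$
$$\rho^2\ge C_1r_s^2\,n2^{-js}+C_2\frac{u^*}{u_*}\|V_j\|_{\rm op}\,2^{j/2}\sigma^2\sqrt{\log J}, \tag{8}$$
with $C_1,C_2$ depending only on $s$. For the proof they refer to Härdle, Sperlich and Spokoiny (1997) and Spokoiny (1999), two reports that we have not seen.

Section 4.2 shows that this assertion is false for $d=2$: a bound on $V_j$ does not keep $f_1$ away from $L_{-1}$. We therefore assume such a separation explicitly.

**Theorem 3.** *In model (1), let (D) hold, let all $X_{i,1}<1$, and let the design be identifiable up to a level $j\le J$. Suppose that $r_s<\infty$ and $\operatorname{dist}(f_1,L_{-1})\ge\kappa\rho$ for some $\kappa\in(0,1]$. Put*
$$w=\frac{u^*}{\kappa^2u_*},\qquad \tau=B_s\sqrt w\,2^{-j},$$
*where $B_s$ is a suitable constant depending only on $s$. If $\tau\le1$ and*
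$$\rho^2\ge n\,r_s^2\,\tau^{2s}+640\,\kappa^{-2}\,2^{j/2}\sigma^2\sqrt{\log J}, \tag{9}$$
*then $\mathbf P_F(\phi^*=0)\le K/\sqrt{\log J}+C/\sqrt n$, with $K$ depending only on $\alpha$.*

*Remark 3.2.* Take $2^j\asymp(n/\sqrt{\log\log n})^{2/(4s+1)}$. If the assumptions hold at this level with $w$, $r_s$ and $\sigma$ bounded, the test is consistent once $\rho/\sqrt n$ exceeds a constant times $(n/\sqrt{\log\log n})^{-2s/(4s+1)}$. This is the univariate adaptive rate of Spokoiny (1996). For $d=1$ one may always take $\kappa=1$.

## 4. TWO EXAMPLES

### 4.1 A design violating (I)

Let all $X_{i,1}<1/2$. Then $\Psi_0$ is the normalized constant vector $v\in L_{-1}$, and (2) gives $W_0^\top v=v^\top G_0^+v>0$. So (I) fails, and by Theorem 1 the test has size one.

### 4.2 An undetectable alternative satisfying (8)

Take $d=2$, $\sigma=1$, $n=2^{J+3}$ and
$$X_{i,1}=\frac{i-1/2}{n},\qquad X_{i,2}=2^{-J-1}X_{i,1}^2,\qquad f_1(t)=t^2,\qquad f_2=0 .$$
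The Haar functions of $x_2$ up to level $J$ are constant on the design, so $L_{-1}=\operatorname{span}(1,x_1,x_1^2)$. At every level $u_*=u^*=1$. Condition (D) holds with $C=8$, because $f_1$ varies by at most $8/n$ on each interval of level $J+1$.

An interval of level $j\le J$ contains $M\ge8$ equispaced points, and on it every element of $L_{j-1}$ is a quadratic in $x_1$. The Haar vector of the interval is odd about the midpoint, hence orthogonal to the even quadratics. Its squared correlation with the centered linear function is $3M^2/\{4(M^2-1)\}\le4/5$. Summing over the intervals gives
$$\operatorname{dist}(\Psi_j\theta,L_{j-1})^2\ge|\theta|^2/5\qquad\text{for all }\theta. \tag{10}$$
Thus the design is identifiable up to level $J$, and every $V_j$ is nondegenerate. By (3) and (10), $|y|^2\ge|P_jy|^2\ge|W_j^\top y|^2/5$ for all $y$, so $\|V_j\|_{\rm op}\le5$.

Finally, $r_3=0$ and $\rho^2/n\to1/180$. Hence for large $n$, (8) holds with $s=3$ at every level. Yet $F=2^{J+1}x_2$ on the design, so the data have the same law as under a null model with $C=0$. By Theorem 1 the rejection probability is exactly $\alpha$.

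## 5. PROOFS

### 5.1 Proof of Lemma 1

By (3) and the linear independence, $W_\ell^\top y=0$ if and only if $P_\ell y\in L_{\ell-1}$. So the orthogonal projectors $R_\ell$ and $P_\ell-P_{\ell-1}$ have the same kernel and are equal. The latter has rank $2^\ell$ and vanishes on $L_{-1}$. ∎

### 5.2 Proof of Theorem 1

For distinct $F,F'\in\mathbb R^n$, the density of $\mathbf P_F$ exceeds that of $\mathbf P_{F'}$ exactly on the half-space of points closer to $F$. Hence, for every event $E$,
$$|\mathbf P_F(E)-\mathbf P_{F'}(E)|\le2\Phi\Bigl(\frac{|F-F'|}{2\sigma}\Bigr)-1\le\frac{|F-F'|}{\sigma\sqrt{2\pi}}, \tag{11}$$
where $\Phi$ is the standard normal distribution function.

Take $F'=P_{-1}F$. By (4) and (I), no $T_j$ changes when $Y$ is replaced by $(Y-F')/\sigma$. Therefore $\mathbf P_{F'}(\phi^*=1)=\mathbf P_0(\phi^*=1)=\alpha$. A linear $f_1$ belongs to $L_{-1}$, so $|F-F'|\le C\sigma n^{-1/2}$ by (6). Now (11) gives the first assertion.

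Conversely, suppose that $R_jv\ne0$ for some $v\in L_{-1}$. Then $F=tv$ has a linear first component and satisfies (D) with $C=0$. For $Y=tv+\xi$, the estimate $\widehat\sigma^2$ does not depend on $t$, while $S_j\to\infty$ as $t\to\infty$. Hence $\mathbf P_{tv}(\phi^*=1)\to1$. ∎

### 5.3 A bound on the critical value

The first lemma is needed only because rank deficient designs are allowed.

**Lemma 2.** *The ranges of $R_0,\dots,R_j$ lie in a common space of dimension at most $2N_j$.*

*Proof.* The matrix $G_j^+$ is a bijection of $L_j$. By (2), $N_j$ is therefore the rank of $\Psi_j$, which is the number of level $j$ intervals containing some $X_{i,1}$. Let $H$ be the span of the columns of $\Psi_0,\dots,\Psi_j$. Its elements are constant on each half of these intervals and vanish where $X_{i,1}=1$, so $\dim H\le2N_j$.

Let $y=W_\ell\theta$ with $\ell\le j$. Then $y\in L_j$ and
$$G_jy=G_\ell y+\sum_{\ell<k\le j}\Psi_k\Psi_k^\top y=\Psi_\ell\theta+\sum_{\ell<k\le j}\Psi_k\Psi_k^\top y\in H .$$
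Thus $y\in G_j^+H$. ∎

We use the following inequality of Laurent and Massart (2000, Lemma 1):
$$\mathbf P\bigl(\chi^2_N\ge N+2\sqrt{Nx}+2x\bigr)\le e^{-x},\qquad x>0. \tag{12}$$

**Lemma 3.** *Fix $\alpha$ and $\beta$ and let $J\to\infty$. Uniformly over designs and levels, $t_{j,\alpha}$ and $t'_{j,\beta}$ are bounded, and eventually $|t_{j,\alpha}+\lambda|\le6\sqrt\Lambda$.*

*Proof.* We work under $\mathbf P_0$ and write
$$\widehat\sigma^2T_j=Z_j+\sqrt{N_j/2}\,(1-\widehat\sigma^2),\qquad Z_j=\frac{S_j-N_j}{\sqrt{2N_j}}.$$
Here $\mathbf EZ_j^2=1$. By (5), the second summand is bounded in absolute value, for all $j$ at once, by $\sqrt\nu\,|1-\widehat\sigma^2|$, which has second moment $2$. Thus $\widehat\sigma^2\to1$ in probability, the $T_j$ are uniformly tight, and their quantiles are bounded. Also $\lambda\ge0$, because $T^*\ge T_0-t_{0,\alpha}$.

We next show that, with probability tending to one, $S_j\le N_j+7\sqrt{N_j\Lambda}$ for all $j$.

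- If $N_j>\Lambda$, apply (12) with $x=2\Lambda$. The bound fails at this level with probability at most $J^{-2}$.
- Fix an integer $N$ with $1\le N\le\Lambda$. By Lemma 2, all $S_j$ with $N_j=N$ are dominated by a single chi-square variable with at most $2N$ degrees of freedom. Apply (12) with $2N$ degrees of freedom and $x=\sqrt{N\Lambda}\ge N$. Since $2N+2\sqrt{2Nx}+2x\le N+7x$, the bound fails at one of these levels with probability at most $e^{-\sqrt\Lambda}$.

The total failure probability is at most $(J+1)J^{-2}+\Lambda e^{-\sqrt\Lambda}\to0$. As $7/\sqrt2<5$, it follows that $\mathbf P_0(\max_jT_j>5\sqrt\Lambda)\to0$. Hence $0\le\lambda\le5\sqrt\Lambda+O(1)$. ∎

### 5.4 Proof of Theorem 2

By scale invariance take $\sigma=1$. By enlarging $K$ we may assume that $J$ is large in terms of $\alpha,\beta,c$.

Replacing $F$ by $P_JF$ leaves $T_j^*$ unchanged. By (6) and (11), it changes the acceptance probability by at most $C/\sqrt{2\pi n}$. So assume $F\in L_J$. Then $\nu\widehat\sigma^2$ is $\chi^2_\nu$ and is independent of $S_j$. The latter is noncentral chi-square with $N=N_j$ degrees of freedom and noncentrality $\sqrt{2N}\,T_j^*$.

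Put $q=t_{j,\alpha}+\lambda$ and $\Delta=T_j^*-q$. By Lemma 3, (5) and (7),
$$|q|\le6\sqrt\Lambda,\qquad 4q^2\le\nu,\qquad \Delta\ge\tfrac c2\sqrt\Lambda .$$
Acceptance implies $T_j\le q$, that is,
$$U:=\frac{S_j}{\sqrt{2N}}-\bigl(\sqrt{N/2}+q\bigr)\widehat\sigma^2\le0 .$$
We have $\mathbf EU=\Delta$ and, using (5),
$$\operatorname{Var}U=1+\frac{4T_j^*}{\sqrt{2N}}+\frac{2(\sqrt{N/2}+q)^2}{\nu}\le1+3T_j^*+\frac{2N+4q^2}{\nu}\le6+3T_j^* .$$
Since $T_j^*\le\Delta+6\sqrt\Lambda$, Chebyshev's inequality gives
$$\mathbf P_F(U\le0)\le\frac{6+18\sqrt\Lambda+3\Delta}{\Delta^2}\le\frac K{\sqrt\Lambda}. \qquad ∎$$

### 5.5 Proof of Theorem 3

We use an elementary case of the interpolation inequalities of Gagliardo and Nirenberg, see Nirenberg (1959). For $s\ge2$ there is a constant $K_s$ such that
$$\tau\|g'\|\le K_s\bigl(\|g\|+\tau^s\|g^{(s)}\|\bigr),\qquad0<\tau\le1. \tag{13}$$
For $\tau=1$ this follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $s$. For general $\tau$, rescale to each of $\lceil1/\tau\rceil$ equal subintervals and sum the squares. We set $B_1=5$ and $B_s=5K_s$ for $s\ge2$.

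**Step 1: $\operatorname{dist}(f_1,L_j)\le\kappa\rho/2$.** Note that $0<u_*\le1\le w$. Let $h=2^{-j}$. For a function $g$ with $g'\in L_2$, put $D=h\|g'\|$. The oscillation $o_A$ of $g$ on a level $j$ interval $A$ satisfies $o_A^2\le h\int_A(g')^2$, so $h\sum_Ao_A^2\le D^2$. Since $u_*nh\le M_A\le u^*nh$, we obtain
$$\operatorname{dist}(g,L_j)\le\sqrt{nu^*}\,D,\qquad \|g\|\le\frac{|g|}{\sqrt{nu_*}}+D. \tag{14}$$
Indeed, both bounds follow by comparing $g$ with the step function which on each $A$ takes the value $g(X_{i,1})$, $X_{i,1}\in A$, of smallest modulus. This step function belongs to $L_j$.

By (9), $\tau^sr_s\le\rho/\sqrt n$. If $s=1$, the first bound in (14) with $g=f_1$ gives
$$\operatorname{dist}(f_1,L_j)\le\kappa\sqrt{nw}\,hr_1=\kappa\sqrt n\,\tau r_1/5\le\kappa\rho/5 .$$
If $s\ge2$, let $g$ be $f_1$ minus its least squares line, so that $|g|=\rho$ and $\|g^{(s)}\|=r_s$. Then (13) and (14) give
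$$5\sqrt w\,D\le\|g\|+\tau^sr_s\le\frac{2\rho}{\sqrt{nu_*}}+\sqrt w\,D .$$
Hence $D\le\kappa\rho/(2\sqrt{nu^*})$. As $f_1-g\in L_j$, the first bound in (14) completes the step.

**Step 2: some level satisfies (7).** We may assume $C\le\sqrt n$, since otherwise there is nothing to prove. Then $C\sigma n^{-1/2}\le\sigma\le\kappa\rho/4$ by (9). By (6) and Step 1,
$$|(P_j-P_{-1})F|\ge\operatorname{dist}(f_1,L_{-1})-\operatorname{dist}(f_1,L_j)-C\sigma n^{-1/2}\ge\kappa\rho/4 .$$
Lemma 1 and (9) now give
$$\sum_{\ell=0}^j2^{(\ell+1)/2}\,T_\ell^*=\sigma^{-2}|(P_j-P_{-1})F|^2\ge40\cdot2^{j/2}\sqrt\Lambda .$$
The weights on the left sum to less than $5\cdot2^{j/2}$, so $T_\ell^*\ge8\sqrt\Lambda$ for some $\ell$. By Lemma 3, for large $J$ this level satisfies (7) with $c=1$ and $\beta=1/2$, and Theorem 2 applies. Smaller $J$ are covered by enlarging $K$. ∎
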